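# A Short Proof of the Generalization Bound for Discriminative State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalization bound of Kuznetsov and Mohri for discriminative state-space models, with the stated constants and no stationarity or mixing assumption. The symmetrization argument is replaced by one identity: the empirical process is the conditional expectation, given the sample, of a single signed sum on the tree that defines the covering number. We also make explicit how states must be propagated in that tree, and show that the bound can fail if they are propagated along its labels alone.

## 1 Introduction

A forecaster for a non-stationary time series often maintains a state that summarizes the past. Kuznetsov and Mohri [2017] formalized such forecasters as *discriminative state-space models* (DSSMs). Their main result, Theorem 2 of that paper, bounds the next-step loss of every DSSM in a family by its empirical loss, a discrepancy, and a term involving an expected sequential covering number.

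The proofs of this bound and of its stateless precursor [Kuznetsov and Mohri, 2015, 2018] follow the same route, and we know of no simpler one in the literature. A decoupled tangent sequence is adjoined to the sample. A symmetrization lemma, adapted from Rakhlin et al. [2011], exchanges sample points with tangent points and produces a signed sum on two trees. The supremum of this sum is split in two, the halves are separated by Young's inequality, and a symmetry between the trees shows that they contribute equally. A cover and Hoeffding's bound then finish the proof. Related tail bounds in terms of worst-case trees also rely on tangent sequences and symmetrization [Rakhlin and Sridharan, 2015].

We show that one can go directly to the last step. A random path in the tree that defines the covering number is already a copy of the sample. Given that sample, each label on the path is either the sample point or a fresh draw, according to a fair coin. The correlation between the coin and the loss at the label therefore measures exactly the gap between conditional and empirical loss. This observation removes the tangent construction, the symmetrization lemma, the splitting, Young's inequality and the symmetry argument.

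The closest earlier idea is the single-loss identity of Wang and Mao [2023], which writes the expected generalization error on i.i.d. data as such a correlation. Futami and Fujisawa [2026] obtain a sequential version by an exchange argument. Both use it for information-theoretic bounds in expectation. Our version holds conditionally on the entire sample and for all hypotheses at once, which is what yields a uniform tail bound. The other ingredients are standard. Transferring tail bounds through a conditional expectation appears in Panchenko [2003], and the treatment of a finite set of trees is that of Rakhlin et al. [2010].

Section 2 fixes the definitions. Section 3 states the results and discusses a convention on states that the original definition leaves implicit, and without which the bound is false. Appendix A contains all proofs.

## 2 Preliminaries

Let $Z_t=(X_t,Y_t)\in\mathcal Z=\mathcal X\times\mathcal Y$ be a stochastic process with conditional distributions $\mathbf p_t(\cdot\,|\,\mathbf z_1^{t-1})$, where $\mathbf a_1^t=(a_1,\dots,a_t)$. The learner observes $\mathbf Z=\mathbf Z_1^T$. A DSSM is a pair $f=(h,g)\in\mathcal F=\mathcal H\times\mathcal G$, with $h\colon\mathcal X\times\mathcal S\to\mathcal Y$ and $g\colon\mathcal X\times\mathcal S\to\mathcal S$. Starting from a given $s_0$, it updates its state by $s_t=g(x_t,s_{t-1})$ and predicts $h(x_t,s_t)$.

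For a loss $L\colon\mathcal H\times\mathcal S\times\mathcal Z\to[0,M]$ with $M>0$, the loss of $f$ at time $t$ and its conditional expectation are

$$
f_t(\mathbf z_1^t)=L(h,s_t,z_t),\qquad
\mathcal L_t(f\,|\,\mathbf z_1^{t-1})=\int f_t(\mathbf z_1^{t-1},z)\,\mathbf p_t(dz\,|\,\mathbf z_1^{t-1}).
$$

The *discrepancy* of the state sequence $\mathbf s$ generated by $g$ is

$$
\operatorname{disc}(\mathbf s)=\sup_{h\in\mathcal H}\Big(\mathcal L_{T+1}(h,g\,|\,\mathbf Z_1^T)-\frac1T\sum_{t=1}^T\mathcal L_t(h,g\,|\,\mathbf Z_1^{t-1})\Big). \tag{1}
$$

Complexity is measured on the random tree of Rakhlin et al. [2011]. A *tree* $\mathbf v$ is a sequence of functions $v_1(\boldsymbol\sigma),\dots,v_T(\boldsymbol\sigma)$ of a path $\boldsymbol\sigma\in\{\pm1\}^T$, where $v_t$ depends only on the node $\boldsymbol\sigma_1^{t-1}$. Each node of the random tree holds a *label* $z_t(\boldsymbol\sigma)$ and a second point $z'_t(\boldsymbol\sigma)$. The path keeps one of them and discards the other:

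$$
\chi_t(\boldsymbol\sigma)=\begin{cases}z_t(\boldsymbol\sigma)&\text{if }\sigma_t=+1,\\ z'_t(\boldsymbol\sigma)&\text{if }\sigma_t=-1.\end{cases}
$$

The *history* of the node is $\boldsymbol\chi_1^{t-1}(\boldsymbol\sigma)$. Given the earlier levels, the points of level $t$ are drawn independently, each from $\mathbf p_t$ conditioned on the history of its node.

The loss of $f$ at a node is its loss on the label, following the history of that node:

$$
\ell^f_t(\boldsymbol\sigma)=f_t\big(\boldsymbol\chi_1^{t-1}(\boldsymbol\sigma),\,z_t(\boldsymbol\sigma)\big). \tag{2}
$$

A set $V$ of real-valued trees is a *sequential $\alpha$-cover* if, for every $f\in\mathcal F$ and every $\boldsymbol\sigma$, some $\mathbf v\in V$ satisfies

$$
\sum_{t=1}^T\big|v_t(\boldsymbol\sigma)-\ell^f_t(\boldsymbol\sigma)\big|\le\alpha T. \tag{3}
$$

The *expected covering number* $\mathcal N(\alpha)$ is the expected size of a smallest such cover. Kuznetsov and Mohri [2017] denote it by $\mathbb E_{\mathbf v\sim T(\mathbf p)}[\mathcal N_1(\alpha,\mathcal R,\mathbf v)]$. Rounding losses to a grid shows that it is finite. For a fixed state sequence $\mathbf s$, the same definitions apply with $f_t(\mathbf z_1^t)=L(h,s_t,z_t)$, and we write $\mathcal N_{\mathbf s}(\alpha)$.

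As usual, all functions, suprema and covering numbers that appear are taken to be measurable.

## 3 Theory

The two guarantees below carry the same numbers as in Kuznetsov and Mohri [2017]. The first concerns a prescribed state sequence.

**Theorem 1.** *Let $\mathbf s\in\mathcal S^{T+1}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ and every $\alpha>0$ satisfy*

$$
\mathcal L_{T+1}(h,\mathbf s\,|\,\mathbf Z_1^T)\le\frac1T\sum_{t=1}^TL(h,s_t,Z_t)+\operatorname{disc}(\mathbf s)+2\alpha+M\sqrt{\frac{2\log(\mathcal N_{\mathbf s}(\alpha)/\delta)}{T}}.
$$

In the main result, the state predictor is learned as well.

**Theorem 2.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f=(h,g)\in\mathcal H\times\mathcal G$ and every $\alpha>0$ satisfy*

$$
\mathcal L_{T+1}(f\,|\,\mathbf Z_1^T)\le\frac1T\sum_{t=1}^TL(h,s_t,Z_t)+\operatorname{disc}(\mathbf s)+2\alpha+M\sqrt{\frac{2\log(\mathcal N(\alpha)/\delta)}{T}},
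$$

*where $s_t=g(X_t,s_{t-1})$.*

Both rest on the following identity. If $\mathbf Z$ consists of the points kept by a uniformly random path $\boldsymbol\sigma$, then

$$
\mathcal L_t(f\,|\,\mathbf Z_1^{t-1})-f_t(\mathbf Z_1^t)=\mathbb E\big[\sigma_t\big(M-2\ell_t^f(\boldsymbol\sigma)\big)\,\big|\,\mathbf Z\big]. \tag{4}
$$

The term $M$ only centers the loss, but it matters for the constant. The final estimate in the original proof, once optimized, gives $8$ in place of $2$ under the square root. Centering gives the stated value, and would repair that calculation too.

Definition (2) needs a comment. The original definition of a cover updates the state by $s_t=g(\mathbf z_t(\boldsymbol\sigma),s_{t-1})$, without distinguishing the history of a node from the labels above it. In (2), $s_{t-1}$ is the state reached on the history. The original proof also needs this convention, since exchanging a sample point with its tangent point changes all later states. Han et al. [2013] make the same distinction between histories and outcomes in online learning.

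Read literally, the recursion would instead run along the labels, giving

$$
\tilde\ell_t^f(\boldsymbol\sigma)=f_t\big(z_1(\boldsymbol\sigma),\dots,z_t(\boldsymbol\sigma)\big). \tag{5}
$$

The two readings often coincide, but (5) does not support a general theorem.

**Proposition 1.** *(a) The losses (2) and (5) agree almost surely in each of the following cases: every $g$ ignores its input; every $g$ ignores the previous state; every $X_t$ is a function of $\mathbf Z_1^{t-1}$.*

*(b) If covers are defined by (5), there are an i.i.d. process and a finite family of DSSMs for which the conclusion of Theorem 2, with $\delta=1/2$, fails with probability one.*

Part (a) covers fixed state sequences and the trend, periodic and structural models of Kuznetsov and Mohri [2017]. It also covers arbitrary recurrent predictors driven by $X_t=(Y_{t-1},\dots,Y_{t-p})$ with fixed initial lags. Theorem 2 itself requires none of these conditions, and its proof does not use the proposition.

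## 4 Conclusion

The generalization bound for DSSMs follows from conditioning one signed sum in two ways. Given the sample, its mean is the empirical process. Given the tree, a cover controls its exponential moment. The argument uses only that the loss at time $t$ is a bounded function of the first $t$ observations, so it applies equally to other predictors with memory.

## A Proofs

Both theorems reduce to a tail bound for the empirical process

$$
\Phi(f)=\frac1T\sum_{t=1}^T\Big(\mathcal L_t(f\,|\,\mathbf Z_1^{t-1})-f_t(\mathbf Z_1^t)\Big).
$$

**Lemma 1.** *For $\epsilon>2\alpha>0$,*

$$
\mathbb P\Big(\sup_{f\in\mathcal F}\Phi(f)\ge\epsilon\Big)\le\mathcal N(\alpha)\exp\Big(-\frac{T(\epsilon-2\alpha)^2}{2M^2}\Big).
$$

*Proof.* Draw the random tree and an independent uniform path $\boldsymbol\sigma$, and set

$$
Z_t=\chi_t(\boldsymbol\sigma),\qquad W=\sup_{f\in\mathcal F}\sum_{t=1}^T\sigma_t\big(M-2\ell_t^f(\boldsymbol\sigma)\big).
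$$

*Conditioning on the sample.* Along any fixed path, the kept and discarded points at time $t$ are independent draws from $\mathbf p_t(\cdot\,|\,\mathbf Z_1^{t-1})$, and only the kept point affects later draws on that path. Hence $\mathbf Z$ has the law of the sample whatever the path. We may therefore use it as the sample, and it is independent of $\boldsymbol\sigma$. For the same reason, given $\boldsymbol\sigma$ and all of $\mathbf Z$, the point discarded at time $t$ still has law $\mathbf p_t(\cdot\,|\,\mathbf Z_1^{t-1})$. The label is kept when $\sigma_t=+1$ and discarded otherwise, so

$$
\mathbb E\big[\ell^f_t(\boldsymbol\sigma)\,\big|\,\mathbf Z,\boldsymbol\sigma\big]=\begin{cases}f_t(\mathbf Z_1^t)&\text{if }\sigma_t=+1,\\ \mathcal L_t(f\,|\,\mathbf Z_1^{t-1})&\text{if }\sigma_t=-1.\end{cases}
$$

Averaging over $\boldsymbol\sigma$ gives (4). The conditional law used here does not depend on $f$, so (4) holds for all $f$ at once. Summing over $t$ yields

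$$
T\sup_{f\in\mathcal F}\Phi(f)\le\mathbb E[W\,|\,\mathbf Z]. \tag{6}
$$

*Conditioning on the tree.* Fix the tree and a smallest $\alpha$-cover $V$. Truncation preserves (3), so we may assume that its values lie in $[0,M]$. For $\lambda>0$, (3) gives

$$
e^{\lambda W}\le e^{2\lambda\alpha T}\sum_{\mathbf v\in V}\prod_{t=1}^Te^{\lambda\sigma_t(M-2v_t(\boldsymbol\sigma))}.
$$

The number $M-2v_t(\boldsymbol\sigma)$ lies in $[-M,M]$ and depends only on $\boldsymbol\sigma_1^{t-1}$. When we average over $\sigma_T,\dots,\sigma_1$ in turn, each factor thus contributes at most $\cosh(\lambda M)\le e^{\lambda^2M^2/2}$. Averaging over the tree as well,

$$
\mathbb E\,e^{\lambda W}\le\mathcal N(\alpha)\,e^{2\lambda\alpha T+\lambda^2M^2T/2}. \tag{7}
$$

By (6) and the inequalities of Markov and Jensen, the probability in the lemma is at most $e^{-\lambda T\epsilon}\,\mathbb E\,e^{\lambda W}$. Apply (7) with $\lambda=(\epsilon-2\alpha)/M^2$. $\square$

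*Proof of Theorem 1.* Add a time counter to the state, so that a single state predictor generates $\mathbf s$ on every input, and apply Theorem 2. $\square$

*Proof of Theorem 2.* Let $\epsilon(\alpha)=2\alpha+M\sqrt{2\log(\mathcal N(\alpha)/\delta)/T}$. By Lemma 1, each event $\{\sup_f\Phi(f)>\epsilon(\alpha)\}$ has probability at most $\delta$. The thresholds are deterministic, so we can choose $\alpha_n$ with $\epsilon(\alpha_n)\downarrow\inf_\alpha\epsilon(\alpha)$. The corresponding events increase to the union over all $\alpha>0$, which therefore also has probability at most $\delta$. Outside this union, (1) gives, for all $f$ and $\alpha$,

$$
\mathcal L_{T+1}(f\,|\,\mathbf Z_1^T)-\frac1T\sum_{t=1}^TL(h,s_t,Z_t)\le\operatorname{disc}(\mathbf s)+\Phi(f)\le\operatorname{disc}(\mathbf s)+\epsilon(\alpha).\qquad\square
$$

*Proof of Proposition 1.* (a) In the first two cases, $s_t$ does not depend on earlier observations. In the third, the two points of each node almost surely share their $\mathcal X$-component, so histories and labels feed $g$ the same inputs.

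(b) Let the $X_t$ be independent uniform bits and $Y_t=0$. Take $\mathcal S=\{0,\dots,T+1\}\cup\{\bot\}$ and $s_0=0$. For each $\theta\in\{0,1\}^{T+1}$, set $g_\theta(x,k)=k+1$ if $k\in\{0,\dots,T\}$ and $x=\theta_{k+1}$, and let $g_\theta$ return $\bot$ in all other cases. Use the single observation predictor $h(x,s)=1_{s=\bot}$ and the squared loss, with $M=1$.

The state $\bot$ is absorbing, so along every path the losses (5) are a run of zeros followed by a run of ones. The $T+1$ trees $v_t=1_{t>k}$, $0\le k\le T$, therefore form a cover at every scale.

For any sample, choose $\theta$ with $\theta_t=X_t$ for $t\le T$. The empirical loss of $(h,g_\theta)$ is $0$. Its conditional losses $\mathcal L_1,\dots,\mathcal L_{T+1}$ all equal $1/2$, so its discrepancy is $0$. The bound would imply

$$
\frac12\le2\alpha+\sqrt{\frac{2\log((T+1)/\delta)}{T}}.
$$

For $T=100$, $\delta=1/2$ and $\alpha=1/20$, the right-hand side is below $0.43$. $\square$
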